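# Exposure Shifts with an Imperfect Shared Representation: How Far the Product Rate Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural estimators of a shift-response function (SRF) attach an outcome head and a density-ratio head to one learned representation. If the representation has uniform error $r$, double robustness gives the rate $n^{-1/2}+r^2$. We study how far this rate can be improved. We assume a known shift, a propensity score bounded away from zero, and an outcome from a known exponential family. The learned $k$-dimensional representation has a density bounded above and below. The heads are unknown and have $s>(k+1)/2$ derivatives.

For binary outcomes, $n^{-1/2}+r^2$ is the minimax rate near every pair of heads. For every other exponential family it can be beaten near an open and dense set of heads. There we prove the lower bound $n^{-1/2}+r^{s+1}$ and attain it up to an additive term $rn^{-s/(2s+k+1)}$. The bounds match for all $r$ when $k=1$, and outside an explicit interval of $r$ otherwise. In particular, for counts and sufficiently smooth generic heads, any polynomial rate for the representation permits root-$n$ inference.

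## 1 Introduction

The SRF is the mean outcome after a change in the distribution of a continuous exposure. Tec, Josey, Mudele and Dominici [1] estimate it with TRESNET. Their error bound is $n^{-1/2}+r_1r_2$, where $r_1$ and $r_2$ are the uniform errors of the outcome and density-ratio models. Product rates of this kind are optimal when nothing else is known [2, 3].

TRESNET makes two further modeling choices. Both heads read the same representation of the covariates, and the outcome follows an exponential family, such as the Poisson law used for death counts. Neither choice affects the stated rate. An error $r$ in the representation passes to both heads, so the bound becomes $n^{-1/2}+r^2$. We show that the two choices together change the best possible rate.

*Contributions.* Under the assumptions of Section 2, we obtain the following local minimax bounds, up to constants.

| Outcome family | Heads | Lower bound | Upper bound |
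|---|---|---|---|
| Two support points | near any pair | $n^{-1/2}+r^2$ | $n^{-1/2}+r^2$ |
| Three or more | near any pair in an open dense set | $n^{-1/2}+r^{s+1}$ | $n^{-1/2}+r^{s+1}+rn^{-s/(2s+k+1)}$ |

The representation error can be any measurable function bounded by $r$. It need not be smooth, centered or independent of anything.

The improvement comes from overdispersion. Units that the learned representation fails to separate have different outcome means, which inflates the outcome variance. With a continuous exposure, this excess variance is a whole curve. For generic heads the curve determines the moments of the hidden heterogeneity up to order $s$. We use it to find signed weights under which a mixed stratum behaves like a single unit, and then to cancel the bias of the doubly robust score. A mixture of Bernoulli laws is Bernoulli, so binary outcomes give no such signal.

The upper bound uses the family only through its mean–variance relation and moment bounds. It extends to an unknown dispersion parameter (Proposition 1).

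**Related work.** Shared representations with targeted regularization go back to [4, 5]. Aradillas Fernandez et al. [6] bound the bias from a learned representation by a product of two errors and address it by sensitivity analysis. Bonvini et al. [7] add smoothness to the black-box model and obtain $\min(r_1,r_2)^2$, which is still $r^2$ here. Gu et al. [8] improve the product rate when the two nuisance problems differ in difficulty.

The closest results concern higher-order orthogonality. Following [9], Jin, Mackey and Syrgkanis [10] reach arbitrary order in a partially linear model with non-Gaussian treatment noise independent of the covariates. Bonhomme, Jochmans and Weidner [11] reach arbitrary order when the likelihood is known up to common and unit-specific parameters, which here would mean parametric heads. Our score cancels Taylor coefficients, as theirs does. The new difficulty is that the heads are nonparametric functions of a variable that is never observed.

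Evdokimov and Zeleneev [12] treat nonparametric regression on a scalar with small measurement error. They reduce the bias to third or fourth order using an external instrument and a smooth error density. We need neither, allow any dimension, and identify the optimal order. Reading overdispersion as neglected heterogeneity is a classical idea [13, 14].

## 2 Problem Statement: Exposure Shifts with an Imperfect Representation

We observe $n$ independent copies of $(X,A,Y)$, with $A\in[0,1]$. Write $\mu(x,a)=E[Y\mid X=x,A=a]$. We use $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the $L^2[0,1]$ norm.

**Exposure shifts.** The shifted exposure is $d(A)$ for a known measurable map $d$. We assume that $0\le d(a)\le a$, that $d(a)<a$ on a set of positive measure, and that $d$ sends the uniform law to a law with bounded density. The main example is the percent reduction $d(a)=ca$, with $0<c<1$. The estimand is
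$$\psi=E[\mu(X,d(A))],$$
which is the mean counterfactual outcome under unconfoundedness.

Let $Tp$ be the density of $d(A)$ when $A$ has density $p$. By disintegration, $Tp(a)$ is the integral of $p$ against a measure of bounded mass. Hence $T$ is bounded on $L^2$ and $L^\infty$, and it commutes with differentiation in a parameter.

**Outcomes in the exponential family.** Let $P_\mu$ be the member with mean $\mu$ of a known nondegenerate family with densities $\exp(y\eta-\Lambda(\eta))$. Means lie in a compact interval $I$ of positive length, corresponding to interior natural parameters. The second moment $\kappa(\mu)=\int y^2\,dP_\mu$ is analytic. Call the family *binary* if it has two support points.

**Lemma 1.** *For a binary family, $\kappa''\equiv0$. For every other family, $\kappa''>0$.*

*Proof.* We have $\kappa=\mu^2+\Lambda''$ and $d\mu/d\eta=\Lambda''$. With $U$ the standardized outcome,
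$$\kappa''=2+\frac{\Lambda''''\Lambda''-(\Lambda''')^2}{(\Lambda'')^3}=EU^4-(EU^3)^2-1=E\big(U^2-U\,EU^3-1\big)^2 .$$
This is Pearson's kurtosis inequality. The last expression vanishes exactly when $U$ takes two values. ∎

**The shared representation.** Fix integers $k\ge1$ and $s>(k+1)/2$, and let $\mathcal Z=[-1,2]^k$. A *pair of heads* $H=(\pi,m)$ consists of $C^s$ functions on $\mathcal Z\times[0,1]$. Each $\pi(z,\cdot)$ is a strictly positive density, and $m$ takes values in the interior of $I$.

Let $\mathbb H$ be the set of all such pairs, with the $C^s$ topology. The $C^\infty$ pairs are dense in $\mathbb H$. For $L\ge1$, a pair is *$L$-bounded* if $\pi\ge1/L$ and all derivatives of $\pi$ and $m$ of orders $0,\dots,s$ are bounded by $L$.

The learned representation $V=\hat f(X)$ is given, for example from a separate sample. Let $\mathcal H\subset\mathbb H$ and $0<r\le1$.

**Assumption 2.1 (Design).** $V$ takes values in $[0,1]^k$ and has a density between $1/L$ and $L$.

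**Assumption 2.2 (Shared representation).** There are $(\pi,m)\in\mathcal H$ and a measurable $Z=f(X)$ such that
$$|Z-V|\le r,\qquad A\mid X\sim\pi(Z,\cdot),\qquad Y\mid X,A\sim P_{m(Z,A)}.$$

The density-ratio head is $w=T\pi/\pi$. For percent reductions and positive continuous propensity scores, sharing $w$ is equivalent to sharing the propensity score. Indeed, $p(a\mid x)=p(0\mid x)\prod_{j\ge1}c\,w(x,c^ja)$, and normalization determines $p(0\mid x)$. So Assumption 2.2 expresses the architecture of [1].

The minimax risk is
$$R_n(\mathcal H,r)=\inf_{\hat\psi}\sup E|\hat\psi-\psi|,$$
with the supremum over all laws satisfying both assumptions.

**Resolving heads.** Define
$$B(\mu,u)=\kappa(\mu)-\kappa(u)-\kappa'(u)(\mu-u),\qquad D(z,z',a)=\pi(z',a)\,B\big(m(z',a),m(z,a)\big).$$
For Poisson outcomes, $B(\mu,u)=(\mu-u)^2$. Let $D_\alpha(z,a)$ be the Taylor coefficient of $(z'-z)^\alpha$ in $D(z,z',a)$. It vanishes for $|\alpha|\le1$, where $|\alpha|$ denotes the total degree. The heads are *$L$-resolving* if
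$$\Big\|\sum_{2\le|\alpha|\le s}\zeta_\alpha D_\alpha(z,\cdot)\Big\|\ge|\zeta|/L\qquad\text{for all }z\in\mathcal Z\text{ and all }\zeta. \tag{1}$$
They are *resolving* if this holds for some $L$. By compactness, this just says that the functions $D_\alpha(z,\cdot)$ are linearly independent at each $z$.

**Theorem 1.** *If the family is not binary, the resolving heads are open and dense in $\mathbb H$. Each resolving pair has a neighborhood of pairs that are $L$-bounded and $L$-resolving for a common $L$.*

The proof is in the appendix.

**An example.** Take Poisson outcomes with $m(z,a)=e^{\vartheta(a)^\top z}$ and $\pi(z,a)=m(z,a)/\int m(z,a')\,da'$. The normalizing factor acts on the coefficients $D_\alpha$ by an invertible triangular map that does not depend on $a$. Without that factor they equal
$$m(z,a)^3\,\big(3^{|\alpha|}-2^{|\alpha|+1}+1\big)\,\vartheta(a)^\alpha/\alpha!\,.$$
So these heads are resolving whenever the monomials $\vartheta(a)^\alpha$ are linearly independent. One choice is $\vartheta_i(a)=a^{(s+1)^{i-1}}$.

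## 3 Lower Bounds for SRF Estimation

In this section $X$ takes values in $[0,1]^{k+1}$, and $\hat f$ discards the last coordinate. All our constructions have $X$ uniform.

A *latent law* consists of heads in $\mathcal H$ and a pair $(V,Z)$, with $V$ uniform and $|Z-V|\le r$. Given $(V,Z)$, the heads generate $(A,Y)$ from $Z$. Its *observed law* is the law of $(V,A,Y)$, and its *target* is $E[m(Z,d(A))]$. The next lemma uses the random-partition device of Robins and Ritov [15].

**Lemma 2.** *If two latent laws have observed laws $Q_0,Q_1$ and targets $\psi_0,\psi_1$, then*
$$R_n(\mathcal H,r)\ge\tfrac12|\psi_0-\psi_1|\,\{1-\mathrm{TV}(Q_0^n,Q_1^n)\}.$$

*Proof.* For latent law $j$, write $Z=F(V,\xi)$ with $\xi$ independent of $V$. Split the last coordinate of $X$ into $N$ equal intervals. On the $i$th interval put $f=F(V,\xi_i)$, where $\xi_1,\dots,\xi_N$ are independent copies of $\xi$. Every realization belongs to the model.

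Two observations share an interval with probability at most $n^2/N$. So the sample law, averaged over the $\xi_i$, converges in total variation to $(Q_j\otimes\mathrm{Unif})^n$ as $N\to\infty$. The SRF is an average of $N$ bounded independent variables and converges to $\psi_j$.

We may restrict estimators to take values in $I$. The worst-case risk is then at least $E|\hat\psi-\psi_j|$ under $(Q_j\otimes\mathrm{Unif})^n$, for both $j$. These two expectations sum to at least $|\psi_0-\psi_1|(1-\mathrm{TV})$. ∎

**Theorem 2.** *Let $X$ and $\hat f$ be as above, and let $\mathcal H$ have nonempty interior in $\mathbb H$. There is $c_0>0$ such that the following hold for all $n\geq1$ and $0<r\le1$.*

1. *For every family, $R_n(\mathcal H,r)\ge c_0(n^{-1/2}+r^{s+1})$.*
2. *For a binary family, $R_n(\mathcal H,r)\ge c_0(n^{-1/2}+r^2)$.*
3. *If the interior of $\mathcal H$ contains a pair whose $m$ does not depend on $z$, then for every family $R_n(\mathcal H,r)\ge c_0\,r\min(r,n^{-1/4})$.*

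Part 3 shows that root-$n$ estimation with $r\gg n^{-1/4}$ requires some condition such as (1).

*Proof.* The risk is nondecreasing in $r$, so it suffices to treat small $r$. Start from $C^\infty$ heads $H=(\pi,m)$ in the interior of $\mathcal H$. Throughout, $\epsilon>0$ is a small constant and $e_1$ is the first coordinate vector.

*Step 1: the parametric term.* Take $Z=V$ and compare $m$ with $m+\epsilon n^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(\epsilon^2)$. Lemma 2 gives the term $n^{-1/2}$.

*Step 2: two explanations of the same data.* Let
$$\Gamma_1(z)=\int\partial_{z_1}m(z,d(a))\,(a-d(a))\,\pi(z,a)\,da.$$
Since $\int(a-d(a))\pi\,da>0$, adding a small multiple of $z_1$ to $m$ ensures that $\int_{[0,1]^k}\Gamma_1\ne0$.

Put $\ell=1/\lceil1/r\rceil$ and tile $\mathcal Z$ by cubes of side $\ell$. Let $\chi$ be smooth and $\mathbb Z^k$-periodic, with integral one over the unit cube, and zero near its boundary. Define
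$$\Phi_a(z)=z+\epsilon\ell^{s+1}a\,\chi(z/\ell)\,e_1 .$$
For small $\epsilon$, this is a diffeomorphism of each tile onto itself. Set
$$q(z,a)=\pi(\Phi_a(z),a)\det\nabla\Phi_a(z),\qquad \pi'(z,a)=\frac{q(z,a)}{\int q(z,a')\,da'},\qquad m'(z,a)=m(\Phi_a(z),a).$$
All derivatives of $\Phi_a(z)-z$ up to order $s+1$ are $O(\epsilon)$, uniformly in $\ell$. Hence $H'=(\pi',m')$ is within $O(\epsilon)$ of $H$ in $C^s$ and lies in $\mathcal H$.

For the first latent law, choose a tile of $[0,1]^k$ uniformly and draw $V$ and $Z$ independently and uniformly from it. Generate $(A,Y)$ using $H$. Now put $Z'=\Phi_A^{-1}(Z)$. Given $V$, the pair $(Z',A)$ has density $\ell^{-k}q$, with $Z'$ in the tile of $V$. Therefore
$$A\mid V,Z'\sim\pi'(Z',\cdot),\qquad Y\mid V,Z',A\sim P_{m'(Z',A)}.$$
So $(V,Z')$ with heads $H'$ is a second latent law, with exactly the same observed law.

Its target is $\psi_1=E[m(\Phi_{d(A)}(Z'),d(A))]$, where
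$$\Phi_{d(A)}(Z')=Z-\epsilon\ell^{s+1}(A-d(A))\,\chi(Z'/\ell)\,e_1 .$$
Since $\chi(Z'/\ell)=\chi(Z/\ell)+O(\ell^s)$, as $r\to0$ we get
$$\psi_0-\psi_1=\epsilon\ell^{s+1}\Big\{\int_{[0,1]^k}\chi(z/\ell)\Gamma_1(z)\,dz+o(1)\Big\}=\epsilon\ell^{s+1}\Big\{\int_{[0,1]^k}\Gamma_1+o(1)\Big\}.$$
As $\ell\ge r/2$, Lemma 2 proves part 1.

*Step 3: binary outcomes.* Let $z^*$ be the center of $[0,1]^k$, and define
$$\Gamma_2(z)=\int\pi\,\partial_{z_1}w\,da=-\int w\,\partial_{z_1}\pi\,da,\qquad \Gamma_3(z)=\int\pi\,\partial_{z_1}w\,\partial_{z_1}m\,da.$$
The identity for $\Gamma_2$ follows from $\int\pi w\,da=1$.

The shift lowers the mean exposure, so $w(z^*,\cdot)$ is not almost everywhere constant. Choose a smooth $g$ with $\int g=0$ and $\int w(z^*,a)g(a)\,da\ne0$. Adding a small multiple of $(z_1-z_1^*)g(a)$ to $\pi$ ensures that $\Gamma_2(z^*)\ne0$. Adding a small multiple of $z_1$ to $m$ then ensures that $\Gamma_3(z^*)\ne0$.

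Let $0\le\rho\le1$ be a nonzero smooth bump supported near $z^*$, where $\Gamma_3$ keeps its sign. A subscript $\pm$ denotes evaluation at $z\pm r\rho(z)e_1$. Latent law 1 has heads $H$ and $Z=V\pm r\rho(V)e_1$, with a fair random sign. Latent law 0 has $Z=V$ and heads
$$\bar\pi=\frac{\pi_++\pi_-}2,\qquad \bar m=\frac{\pi_+m_++\pi_-m_-}{\pi_++\pi_-}.$$
These heads converge to $H$ in $C^s$ as $r\to0$, so they lie in $\mathcal H$ for small $r$.

The two laws have the same distribution of $(V,A)$ and the same $E[Y\mid V,A]$. For a binary family, this gives $Q_0=Q_1$. Direct subtraction gives
$$\psi_1-\psi_0=\iint\frac{\pi_+\pi_-(w_+-w_-)(m_+-m_-)}{2(\pi_++\pi_-)}\,da\,dz=r^2\Big\{\int\rho^2\Gamma_3+o(1)\Big\}. \tag{2}$$
This proves part 2.

*Step 4: flat outcome heads.* Start from smooth interior heads with $m=m_0(a)$, and arrange $\Gamma_2(z^*)\ne0$ as before. Repeat Step 3, with $\rho$ supported where $\Gamma_2$ keeps its sign and with
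$$m=m_0(a)+\tau z_1,\qquad \tau=\epsilon\min(1,n^{-1/4}/r).$$
The first equality in (2) gives a separation of order $\tau r^2$.

Given $(V,A)$, we compare $P_{\bar m}$ with a mixture of $P_{m_+}$ and $P_{m_-}$ that has mean $\bar m$. Near $\bar m$, the map $\mu\mapsto dP_\mu/dP_{\bar m}$ has a bounded second derivative in $L^2(P_{\bar m})$. Its linear term cancels in the mixture. Thus $\chi^2(Q_1,Q_0)=O((\tau r)^4)=O(\epsilon^4/n)$, and Lemma 2 proves part 3. ∎

In (2), $\psi_0$ is the SRF obtained by adjusting for $V$ alone. So for every family, the bias $r^2$ remains even if both heads are fitted perfectly on the learned representation.

## 4 Estimating SRFs by Targeting Overdispersion

**Additional notation.** We return to general $X$ and $\hat f$, and assume that the heads are $L$-bounded. Put $h_n=n^{-1/(2s+k+1)}$. Constants $C,C_1,\dots$ depend only on $k,s,L,I$, the shift and the family.

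We replace $r$ by $\max(r,n^{-1/4})$. This enlarges the model and changes the claimed bounds only by a constant factor. Since $\psi\in I$, we may also assume that $r$ is below a small constant, so that $n$ is large.

Split the sample in half, and let $\mathbb P_n$ average over the first half. Fix a large constant $K$, chosen in Section 4.3. The constants $C_1,\dots,C_4$ below do not depend on $K$. Choose $h$ with $1/h$ an integer and
$$\max(2sKr,h_n)\le h\le2\max(2sKr,h_n).$$
Partition $[0,1]^k$ into *blocks* of side $h$. Partition each block into cubic *cells* with side between $r/2$ and $r$. Every minimization is performed to accuracy $r^{s+1}$ over a countable dense set, which makes the estimator measurable.

### 4.1 Recovering the Heads with Signed Weights

Let $\mathcal T$ be the set of measurable curves
$$t(a)=p(a)\,\big(1,\mu(a),\kappa(\mu(a))\big),\qquad p(a)\in[1/L,L],\quad\mu(a)\in I.$$
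These are the moment curves with no overdispersion. The $L^2$ distance between two of them is comparable to the distance between their pairs $(p,\mu)$.

Let $\theta(z)\in\mathcal T$ be the curve with pair $(\pi(z,\cdot),m(z,\cdot))$. The key fact is that a local signed mixture of these curves can be close to $\mathcal T$ only if it is close to a single $\theta(z)$.

**Lemma 3.** *Let the heads be $L$-resolving. Let $\nu$ be a signed measure of mass one and total variation at most a constant, supported within $h$ of a point of $[0,1]^k$. Put $z_\nu=\int z\,d\nu$ and $\theta_\nu=\int\theta(z)\,d\nu$. For small $h$,*
$$\|\theta_\nu-\theta(z_\nu)\|\le C\{\operatorname{dist}(\theta_\nu,\mathcal T)+h^s\}.$$

*Proof.* Let $M_\alpha=\int(z-z_\nu)^\alpha d\nu$ for $2\le|\alpha|\le s$, and let $\delta=\theta_\nu-\theta(z_\nu)$. The first moments about $z_\nu$ vanish, so Taylor's theorem gives
$$\|\delta\|_\infty\le C(|M|+h^s)\le Ch^2. \tag{3}$$

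Let $G$ be a smooth, compactly supported function on $\mathbb R^3$ that equals $y_2-y_0\kappa(y_1/y_0)$ near the surface on which the curves of $\mathcal T$ lie. It vanishes on that surface. Hence $\|G(\theta_\nu)\|\le C\operatorname{dist}(\theta_\nu,\mathcal T)$.

At a surface point with mean $u$, the gradient of $G$ is $(u\kappa'(u)-\kappa(u),\,-\kappa'(u),\,1)$. Therefore $\nabla G(\theta(z))\cdot\theta(z')=D(z,z',\cdot)$. Expanding $G$ at $\theta(z_\nu)$ gives, uniformly in $a$,
$$G(\theta_\nu)=\int D(z_\nu,z,\cdot)\,d\nu(z)+O(|\delta|^2)=\sum_\alpha M_\alpha D_\alpha(z_\nu,\cdot)+O(h^s+h^2|M|).$$
By (1), $|M|\le C\{\operatorname{dist}(\theta_\nu,\mathcal T)+h^s+h^2|M|\}$. Absorb the last term and apply (3). ∎

**The weights.** Fix a block $S$ with center $v_S$. Let $e(z)$ list the monomials of degree at most $s$ in $(z-v_S)/h$, and put
$$\phi_\beta=h^{-k}1\{V\in S\}\,\beta^\top e(V).$$
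By Assumption 2.1, the matrix $h^{-k}E[1\{V\in S\}e(V)e(V)^\top]$ has eigenvalues bounded below. Replacing its first $e(V)$ by $e(Z)$ changes it by $O(r/h)=O(1/K)$. So for large $K$, every $u$ with $|u-v_S|\le h$ admits a vector $\beta^*$ satisfying
$$E[\phi_{\beta^*}e(Z)]=e(u),\qquad|\beta^*|\le C_1. \tag{4}$$
The same holds with $V$ in place of $Z$. From now on $|\beta|\le C_1$, and hence $E|\phi_\beta|\le C_2$.

Let $\Pi_h(a,a')$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree less than $s$, on intervals of length $h$. Define
$$\theta_\beta=E[\phi_\beta\theta(Z)],\qquad \hat\theta_\beta(a)=\mathbb P_n\big[\phi_\beta\,(1,Y,Y^2)\,\Pi_h(a,A)\big],$$
$$\Delta=h^s+\sup_\beta\big\{\|\hat\theta_\beta-\theta_\beta\|+|(\mathbb P_n-E)\phi_\beta e(V)|\big\}.$$

**Lemma 4.** *For each $j\ge2$, $E\Delta^j\le C(j)h^{sj}$. Moreover, $P(\Delta>r)\le Cr^{s+1}$.*

*Proof.* By linearity, it suffices to consider basis vectors $\beta$. The curve $\theta_\beta$ has $s$ bounded derivatives, so the projection bias is $O(h^s)$.

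We have $|\Pi_h(a,a')|\le Ch^{-1}1\{|a-a'|\le h\}$. So for fixed $a$, each summand has $j$th absolute moment $O(h^{-(k+1)(j-1)})$. Rosenthal's inequality bounds the $j$th absolute central moment of the average by a constant times
$$(nh^{k+1})^{-j/2}+(nh^{k+1})^{1-j}\le2h^{sj}.$$
Integrate over $a$ and use Jensen's inequality. The term $\phi_\beta e(V)$ obeys the same bound.

Finally, $r\ge n^{-1/4}$ gives $h^s\le Cr^{\upsilon}$, where $\upsilon=4s/(2s+k+1)\in(1,2)$. Markov's inequality with a large $j$ proves the second claim. ∎

Equation (4) cannot be solved from data because it involves $Z$. Lemma 3 allows us to minimize overdispersion instead. For $|u-v_S|\le h$, let $(\hat\beta,\hat t_u)$ minimize
$$\|\hat\theta_\beta-t\|+|\mathbb P_n\phi_\beta-1|+\big(|\mathbb P_n[\phi_\beta V]-u|-C_2r\big)_+ \tag{5}$$
over $|\beta|\le C_1$ and $t\in\mathcal T$.

**Lemma 5.** *Let the heads be $L$-resolving. On the event $\Delta\le r$, there is a point $z_u$ such that*
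$$|z_u-u|\le C_3r,\qquad\|\hat t_u-\theta(z_u)\|\le C\Delta.$$

*Proof.* Equation (4) and Taylor's theorem give
$$\|\theta_{\beta^*}-\theta(u)\|\le Ch^s,\qquad E\phi_{\beta^*}=1,\qquad|E[\phi_{\beta^*}V]-u|\le C_2r.$$
So (5) is at most $C\Delta$ at $(\beta^*,\theta(u))$, and hence also at $(\hat\beta,\hat t_u)$.

Holding $\hat\beta$ fixed, define $\nu(\cdot)=E[\phi_{\hat\beta}1\{Z\in\cdot\}]/E\phi_{\hat\beta}$. The denominator is $1+O(\Delta)$, so $\nu$ has total variation at most $2C_2$. The bound on (5) gives $\|\theta_\nu-\hat t_u\|\le C\Delta$ and $|z_\nu-u|\le2C_2r+C\Delta$, with constants independent of $K$. Take $z_u=z_\nu$ and apply Lemma 3. ∎

Thus we learn the heads to accuracy $\Delta$, although we know only to accuracy $r$ where they were evaluated. The next construction does not need the locations.

### 4.2 A Score with an Overdispersion Term

Take $t_0\in\mathcal T$ with pair $(p_0,\mu_0)$, and put $w_0=Tp_0/p_0$. For a bounded function $\lambda$, define
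$$\varphi=\mu_0(d(A))+w_0\,(Y-\mu_0)+\lambda\,\{Y^2-\kappa(\mu_0)-\kappa'(\mu_0)(Y-\mu_0)\}, \tag{6}$$
where functions without an argument are evaluated at $A$. The first two terms form the usual doubly robust score.

For $t\in\mathcal T$ with pair $(p,\mu)$, let
$$b(t,t_0;\lambda)=\int\big\{\lambda\,p\,B(\mu,\mu_0)-(Tp-w_0p)(\mu-\mu_0)\big\}\,da.$$
Integrating (6) gives the exact bias formula
$$E[\varphi-m(Z,d(A))\mid X]=b(\theta(Z),t_0;\lambda). \tag{7}$$

**Lemma 6.** *There is $C_4$ such that the following hold for $\|\lambda\|_\infty\le C_4$.*

1. *If $t,t_0,t',t_0'\in\mathcal T$ lie within $\varrho$ of one another, then $|b(t,t_0;\lambda)|\le C\varrho^2$ and*
$$|b(t,t_0;\lambda)-b(t',t_0';\lambda)|\le C\varrho\,(\|t-t'\|+\|t_0-t_0'\|).$$
2. *Suppose $\|t_0-\theta(z_0)\|\le\varrho$, with $\varrho$ small. On $|z-z_0|\le\varrho$, the function $z\mapsto b(\theta(z),t_0;\lambda)$ is within $C\varrho^{s+1}$ of its degree-$s$ Taylor polynomial at $z_0$.*
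3. *If the heads are $L$-resolving and $t_0=\theta(z_0)$, that polynomial is zero for some $\lambda^*$ with $\|\lambda^*\|_\infty\le C_4$.*

*Proof.* We begin with part 3, which fixes $C_4$. The first term of $b$ has Taylor coefficients $\int\lambda D_\alpha(z_0,a)\,da$. The second term has bounded coefficients, which vanish for $|\alpha|\le1$. The functions $D_\alpha$ are bounded, and by (1) their Gram matrix has a bounded inverse. So a bounded linear combination $\lambda^*$ of them matches all the coefficients.

For the other parts, write the integrand of $b$ as $F(x,x_0)$, with $x=(p,Tp,\mu)(a)$ and $x_0=(p_0,Tp_0,\mu_0)(a)$. The function $F$ is smooth near the compact box containing these values, uniformly in $|\lambda(a)|\le C_4$. Both $F$ and its gradient vanish when $x=x_0$. Hence $|\nabla F|\le C|x-x_0|$. Part 1 follows from the mean value theorem, Cauchy–Schwarz and the boundedness of $T$.

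For part 2, fix $a$. Let $x(z)$ correspond to $\theta(z)$, and let $x_s(z)$ be its degree-$s$ Taylor polynomial at $z_0$. Since $|x(z)-x_s(z)|\le C\varrho^s$,
$$|F(x(z),x_0)-F(x_s(z),x_0)|\le C\big(\varrho+|x(z_0)-x_0|\big)\varrho^s.$$
The function $F(x_s(z),x_0)$ has bounded derivatives of order $s+1$. It has the same degree-$s$ Taylor polynomial as $F(x(z),x_0)$. Integrating over $a$ proves part 2. ∎

Part 2 is the reason that $s$ derivatives yield an error of order $s+1$.

### 4.3 The Estimator and Its Risk

Let $\mathcal G=\{0,\dots,s\}^k$. A polynomial $P$ of degree at most $s$ that vanishes on $\mathcal G$ is zero. By continuity of singular values, there is $\epsilon_0\in(0,1)$ such that all these polynomials satisfy
$$\sup_{|x|\le1}|P(x)|\le C\max_{g\in\mathcal G}|P(x_g)|\qquad\text{whenever }|x_g-g|\le\epsilon_0\text{ for all }g. \tag{8}$$
Choose $K\ge\max(2,C_3/\epsilon_0)$, and large enough for (4). The estimator has three steps.

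1. For each cell, with center $v$, solve (5) at $u=v+Krg$ for every $g\in\mathcal G$. Call the resulting curves $\hat t_g$.
2. For that cell, let $\hat\lambda$ minimize $\max_g|b(\hat t_g,\hat t_0;\lambda)|$ over $\|\lambda\|_\infty\le C_4$.
3. Let $\hat\psi$ be the average of (6) over the second half of the sample. Each observation uses the $(\hat t_0,\hat\lambda)$ of the cell containing its $V$.

**Theorem 3.** *Suppose Assumptions 2.1 and 2.2 hold, $s>(k+1)/2$, and all pairs in $\mathcal H$ are $L$-bounded.*

1. *If they are also $L$-resolving, then uniformly over the model*
$$E|\hat\psi-\psi|\le C\big(n^{-1/2}+r^{s+1}+r\,n^{-s/(2s+k+1)}\big).$$
2. *If in addition $r=o(h_n^{(k+1)/2})$, then $(\hat\psi-\psi)/\widehat{\mathrm{se}}$ converges to $N(0,1)$ uniformly over the model. Here $\widehat{\mathrm{se}}$ is the usual standard error of the average in step 3.*
3. *Without the resolving condition, $R_n(\mathcal H,r)\le C(n^{-1/2}+r^2)$.*

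*Proof. Step 1: the bias in one cell.* Work on the event $\Delta\le r$ for the block containing the cell. Lemma 5 gives points $z_g$ with
$$|z_g-v-Krg|\le C_3r,\qquad\|\hat t_g-\theta(z_g)\|\le C\Delta.$$
All these points lie within $Cr$ of one another, and so do all the curves. Note also that $r^s\le\Delta$.

Take $\lambda^*$ from Lemma 6(3) at $z_0$. Lemma 6(2) gives $|b(\theta(z_g),\theta(z_0);\lambda^*)|\le Cr^{s+1}$. Lemma 6(1) then gives $\max_g|b(\hat t_g,\hat t_0;\lambda^*)|\le Cr\Delta$. By minimization, the same bound holds for $\hat\lambda$. A second use of Lemma 6(1) yields
$$\max_g|b(\theta(z_g),\hat t_0;\hat\lambda)|\le Cr\Delta.$$

By Lemma 6(2), the function $z\mapsto b(\theta(z),\hat t_0;\hat\lambda)$ is within $Cr^{s+1}$ of a degree-$s$ polynomial on $|z-v|\le(s+1)Kr$. Apply (8) to this polynomial in the variable $x=(z-v)/(Kr)$. We obtain
$$\sup_{|z-v|\le Kr}|b(\theta(z),\hat t_0;\hat\lambda)|\le Cr\Delta. \tag{9}$$
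This range contains $Z$ whenever $V$ lies in the cell.

*Step 2: the risk.* Outside the event $\Delta\le r$, the function $b$ is still bounded. Let $\mathcal B_n$ be the bias of $\hat\psi$ given the first half of the sample. Sum over cells, weighting each by its probability. Then (7), (9) and Lemma 4 give
$$E|\mathcal B_n|\le C(rh^s+r^{s+1})\le C(r^{s+1}+rh_n^s).$$
The score is a quadratic in $Y$ with bounded coefficients. So the conditional variance of $\hat\psi$ is at most $C/n$. This proves part 1.

*Step 3: normality.* Since $n^{-1/4}=o(h_n^{(k+1)/2})$, the condition on $r$ survives our replacement of $r$. It gives $E|\mathcal B_n|=o(n^{-1/2})$.

The family is not binary, because otherwise $B\equiv0$ and (1) fails. So the covariance matrix of $(Y,Y^2)$ is uniformly nonsingular over $I$. It follows that $\operatorname{Var}(\varphi\mid X,A)\ge w_0(A)^2/C$. Also $\int w_0\ge L^{-2}$ and $\pi\ge1/L$.

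Given the first half, the scores are therefore independent and identically distributed, with variance bounded below and bounded fourth moment. The Berry–Esseen theorem and Chebyshev's inequality for the sample variance prove part 2.

*Step 4: the product rate.* In each cell, let $\hat\beta$ minimize $|\mathbb P_n[\phi_\beta e(V)]-e(v)|$. By (4) with $V$ in place of $Z$, we have $|E[\phi_{\hat\beta}e(V)]-e(v)|\le C\Delta$. Taylor's theorem and $|Z-V|\le r$ give $\|\hat\theta_{\hat\beta}-\theta(v)\|\le C(r+\Delta)$.

Use (6) with $\lambda=0$ and with $t_0$ the curve in $\mathcal T$ closest to $\hat\theta_{\hat\beta}$. By Lemma 6(1), the expected absolute bias is at most $CE(r+\Delta)^2\le Cr^2$. This proves part 3. ∎

Combining the three theorems gives the local minimax rates.

**Corollary 1.** *Let $X$ and $\hat f$ be as in Section 3, and let $s>(k+1)/2$. Let $\mathcal H$ be a sufficiently small neighborhood of a pair $H\in\mathbb H$.*

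1. *For a binary family and every $H$, $R_n(\mathcal H,r)\asymp n^{-1/2}+r^2$.*
2. *For any other family and every $H$ in an open dense set,*
$$R_n(\mathcal H,r)\asymp n^{-1/2}+r^{s+1}\qquad\text{whenever }r\notin\big(h_n^{(k+1)/2},\,h_n\big).$$
*The excluded interval is empty when $k=1$.*

*Proof.* If $r\ge h_n$, then $rh_n^s\le r^{s+1}$. If $r\le h_n^{(k+1)/2}$, then $rh_n^s\le n^{-1/2}$. Apply Theorems 1–3. ∎

For example, let $r=n^{-\gamma}$ with $0<\gamma<1/4$. With binary outcomes, no amount of smoothness permits root-$n$ estimation. With counts and resolving heads, root-$n$ inference is possible once $s\ge(k+1)/(4\gamma)$, and it is impossible if $s+1<1/(2\gamma)$.

## 5 Discussion and Limitations

Under a shared representation, the outcome family determines how much of the representation error can be removed. The best order is two for binary outcomes. It is $s+1$ for all other exponential families at generic heads.

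For $k\ge2$, our bounds do not match when $h_n^{(k+1)/2}\ll r\ll h_n$. We leave that range open. We also make no claim that the estimator has the smallest asymptotic variance. It uses $s$, $L$ and an upper bound on $r$, its constants may be large, and we have not evaluated it numerically. Cutoff shifts are not covered, because they create an atom in the shifted exposure.

The mean–variance relation is a substantive assumption. Outcome variation that violates it would be mistaken for representation error. Proposition 1 allows an unknown dispersion factor, but not an arbitrary variance function.

## A Additional Proofs

**Proof of Theorem 1.** The Gram matrix of the functions $D_\alpha(z,\cdot)$ is continuous in $(H,z)$, and $\mathcal Z$ is compact. This proves openness and gives a common $L$ on a neighborhood. For density we use a dimension count in the spirit of [16].

*Step 1: a family of perturbations.* Start from heads that are $C^\infty$ for $z$ in an open neighborhood $\mathcal Z'$ of $\mathcal Z$. Such heads are dense. Let $N_0$ be the number of multi-indices in (1), and put $N=k+N_0$.

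Choose distinct exposures $a_1,\dots,a_N$ and smooth functions $\chi_i$ with $\chi_i(a_j)=1\{i=j\}$. Replace $m$ by $m+\sum_i\chi_i(a)\xi_i(z)$. Each $\xi_i$ ranges over a small open ball $\Xi$ around zero in the space of polynomials of degree at most $s$. For $\zeta$ on the Euclidean unit sphere, put
$$F_i(z,\zeta,\xi_i)=\sum_\alpha\zeta_\alpha D_\alpha(z,a_i).$$
This function is smooth in all its arguments and analytic in $\xi_i$.

*Step 2: $F_i(z,\zeta,\cdot)$ is not identically zero.* Suppose it is. Define $\mathcal L[g]=\sum_\alpha\zeta_\alpha\partial^\alpha g(z)/\alpha!$ and $u=m(z,a_i)$.

Restrict to perturbations with $\xi_i(z)=0$. Then $F_i$ is a polynomial in the derivatives of the perturbed head at $z$, of orders $1$ through $s$. It vanishes on an open set, so it vanishes identically. Thus, for every polynomial $P$ with $P(z)=0$ and every $\epsilon$,
$$\mathcal L\big[\pi(\cdot,a_i)\,B(u+\epsilon P,u)\big]=0. \tag{10}$$
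The coefficient of $\epsilon^2$ is $\tfrac12\kappa''(u)\mathcal L[\pi P^2]$. Lemma 1 and polarization give $\mathcal L[\pi P_1P_2]=0$ whenever $P_1(z)=P_2(z)=0$.

For $2\le|\alpha|\le s$, factor $(\cdot-z)^\alpha$ into two nonconstant monomials. Multiply one of them by the degree-$s$ Taylor polynomial of $1/\pi(\cdot,a_i)$ at $z$. With these two factors as $P_1$ and $P_2$, we get $\zeta_\alpha=\mathcal L[\pi P_1P_2]=0$. This contradicts $\zeta\ne0$.

*Step 3: counting dimensions.* By Step 2 and analyticity, $F_i$ vanishes to finite order in $\xi_i$ at each of its zeros. So at each zero, some derivative $\partial_{\xi_i}^\omega F_i$ vanishes while its $\xi_i$-gradient does not.

Different $F_i$ involve different $\xi_i$. The common zeros of $F_1,\dots,F_N$ therefore lie in countably many submanifolds of codimension $N$ in $\mathcal Z'\times\mathbb S^{N_0-1}\times\Xi^N$. Each has dimension $\dim\Xi^N-1$, so its projection to $\Xi^N$ has measure zero.

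Choose an arbitrarily small $(\xi_1,\dots,\xi_N)$ outside these projections. For every $(z,\zeta)$, the continuous function $\sum_\alpha\zeta_\alpha D_\alpha(z,\cdot)$ is then nonzero at some $a_i$. The perturbed heads are resolving. ∎

**Unknown dispersion.** The next result covers Gaussian outcomes with unknown constant variance, as well as quasi-Poisson counts.

**Proposition 1.** *Replace the exponential-family assumption by*
$$E[Y\mid X,A]=m(Z,A),\qquad\operatorname{Var}(Y\mid X,A)=\sigma\mathcal V(m(Z,A)).$$
*Here $\mathcal V>0$ is known and analytic near $I$, and $\sigma$ is unknown in a compact interval $\Sigma\subset(0,\infty)$. Assume that $2+\sigma\mathcal V''>0$ on $\Sigma\times I$, and that the conditional moments of $Y$ of each order are uniformly bounded.*

*Use $\kappa_\sigma(\mu)=\mu^2+\sigma\mathcal V(\mu)$ in place of $\kappa$, and add the function $D_*=\pi\mathcal V(m)$ to the list in (1). Then Theorem 1 holds for each $\sigma$. The bound in Theorem 3(1) is attained without knowledge of $\sigma$, with a constant that also depends on $\Sigma$, $\mathcal V$ and the moment bounds.*

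*Proof.* Equation (10) gains the constant term $\zeta_*\pi\mathcal V(u)$. Setting $\epsilon=0$ gives $\zeta_*=0$, and the rest of the proof of Theorem 1 is unchanged.

For estimation, minimize (5) also over $\sigma'\in\Sigma$, with curves built from $\kappa_{\sigma'}$. In Lemma 3, define $G_{\sigma'}$ by its formula near the union of all these surfaces. By (3),
$$G_{\sigma'}(\theta_\nu)=G_\sigma(\theta_\nu)+(\sigma-\sigma')\{D_*(z_\nu,\cdot)+O(h^2)\}.$$
Append $\sigma-\sigma'$ to the vector $M$ when applying (1). The proofs of Lemmas 3 and 5 then give their original conclusions, together with $|\hat\sigma-\sigma|\le C\Delta$.

In each cell, take $\hat\sigma$ from the grid point $g=0$. Use $\kappa_{\hat\sigma}$ in (6) and in $b$, viewing $b$ as a function of pairs $(p,\mu)$. This changes each value of $b$ in Step 1 of Theorem 3 by $O(r^2\Delta)$. It also adds the term $(\sigma-\hat\sigma)\int\lambda D_*(Z,a)\,da$ to (7).

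To control that term, add $r\,|\int\lambda\hat p_0\mathcal V(\hat\mu_0)\,da|$ to the objective defining $\hat\lambda$. The extended condition (1) lets us choose $\lambda^*$ orthogonal to $D_*(z_0,\cdot)$. So the minimum is still $O(r\Delta)$. On the event $\Delta\le r$, it follows that $\int\hat\lambda D_*(Z,a)\,da=O(r)$. The added bias is therefore $O(r\Delta)$, and Step 2 of Theorem 3 applies. ∎
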